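# Pool or Pick: Computational Limits of Adaptation in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multitask learner receives $N$ source datasets that share an optimal classifier, but is not told which of them are informative about its target. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) proved that it cannot always match a learner that knows the ranking of the sources. Hanneke and Xu asked for the optimal adaptive rate and for an algorithm attaining it. The obstruction in both works is statistical, and it disappears once the VC dimension reaches $N$.

We show that a computational obstruction remains, and we determine it up to logarithmic factors. With $T$ calls to an ERM oracle and $B$ bits of side information, the $t$ best sources are worth
$$\max\big\{\,t^{2-\beta}/N^{1-\beta},\ \min\{t,\ B+\log T\}\,\big\}$$
sources of known quality, where $\beta<1$ is the Bernstein noise exponent. This holds for all transfer exponents at least 1, provided $B+\log T$ is below the VC dimension by a polylogarithmic factor. Thus, in the worst case, no oracle-efficient learner improves on the better of pooling all datasets and using the best single one. Full adaptation requires nearly exhaustive search, or nearly as many bits as a ranking. Under planted clique conjectures, the same barrier holds at $\beta=0$ against all polynomial-time learners, for a class of decision stumps whose ERM takes linear time.

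## 1 Introduction

Training data often come from many sources of uneven quality. The usual response is to weight the sources, train a model, inspect it, and try new weights. How much can such a search gain, and how many training runs does it take?

We study this question in the multitask model of Hanneke and Kpotufe (2022). They found the minimax rate for a learner that knows how relevant each source is. They also proved that an *adaptive* learner, which sees only the data, can fail to attain it when the datasets are small. Hanneke and Xu (2026) extended this failure to any sample size $n$ per task, using more than exponentially many tasks. They asked for the optimal adaptive rate, for a uniformly optimal algorithm, and for the number of tasks at which adaptation breaks down. They also concluded that better algorithms must use information beyond the data, which raises the question of how much.

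Both lower bounds concern a choice between two classifiers. If the VC dimension $d$ is at least the number $N$ of sources, as is typical for large models, a union bound over all $2^N$ subsets of sources is essentially free. Adaptation is then statistically possible, and the remaining difficulty is the search.

We prove that this search has no shortcut. For learners that use the class through an empirical risk minimization (ERM) oracle, we find the optimal adaptive rate for every budget from polynomial to nearly exponential in $d$. One algorithm attains it without knowing the noise level or the transfer exponents. The rate has a simple reading: a learner can pool everything, or it can pick a few sources at a cost exponential in their number. Side information enters the same formula, with one bit worth one doubling of the number of calls.

### 1.1 Related Works

Transfer exponents and the use of empirical Bernstein balls for transfer are due to Hanneke and Kpotufe (2019, 2022). The pooling term in our rate is their upper bound (2022, Corollary 2). Hanneke and Xu (2026) intersect one Bernstein ball per source, and give instances on which pooling is nearly optimal. Our algorithm intersects more balls and finds a point in the intersection by a standard multiplicative weights reduction (Freund and Schapire, 1999; Agarwal et al., 2018). Our main contribution is the lower bounds. For parameter estimation, Blanchard et al. (2024) and Chakraborty and Maity (2026) study the statistical cost of adaptation and show that it decreases with the dimension.

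Lower bounds in the ERM oracle model are known for online learning (Hazan and Koren, 2016; Attias et al., 2025) and for multicalibration (Okoroafor, 2026). Hiding part of a convex body from an oracle is a classical idea (Bárány and Füredi, 1987; Brieden et al., 2001). Here the hidden point must also be optimal for every task, with the margin that the Bernstein condition demands.

Reductions from planted clique to high-dimensional inference were developed by Berthet and Rigollet (2013). Ours uses the passage from bits to Gaussians of Ma and Wu (2015) and Brennan et al. (2018), followed by a linear map as in Brennan and Bresler (2020). The new step is a map that produces all scales of source quality from one planted set.

### 1.2 Organization

Section 2 defines the model and Section 3 states the optimal rate. Section 4 gives the algorithm, Section 5 the two lower bounds, and Section 6 the remaining questions. The appendices contain the proofs.

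## 2 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. For a distribution $P$ on $\mathcal X\times\{\pm1\}$, let $\mathcal E_P(h)$ be the error of $h$ minus the least error in $\mathcal H$.

**Definition 2.1 (Bernstein class condition).** A distribution $P$ with optimal classifier $h^*\in\mathcal H$ satisfies this condition if $P(h\ne h^*)\le C_\beta\,\mathcal E_P(h)^\beta$ for all $h\in\mathcal H$.

**Definition 2.2 (Transfer exponent).** $P$ has transfer exponent $\rho$ to $\mathcal D$ if $\mathcal E_{\mathcal D}(h)\le C_\rho\,\mathcal E_P(h)^{1/\rho}$ for all $h\in\mathcal H$.

We use the conventions $1/\infty=0$, $1/0=\infty$ and $x^0=1$. Fix $\beta\in[0,1)$ and $C_\beta,C_\rho\ge2$. The positive constants $c$ and $C$ depend only on these three numbers. We omit $\beta=1$, where pooling is already nearly minimax (Hanneke and Kpotufe, 2022).

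The data $Z$ consist of $n$ independent examples from each source $P_1,\dots,P_N$ and $n_0\ge0$ from the target $P_0=\mathcal D$. A *profile* is a sequence $\boldsymbol\rho=(\rho_{(1)}\le\dots\le\rho_{(N)})$ in $[1,\infty]$. The model $\mathcal M(\mathcal H,\boldsymbol\rho)$ consists of the tuples $\Pi=(P_0,\dots,P_N)$ such that:

1. one classifier $h^*\in\mathcal H$ is optimal for every $P_s$;
2. in some ordering of the sources, the $t$-th has transfer exponent $\rho_{(t)}$ to $\mathcal D$;
3. every $P_s$ satisfies the Bernstein class condition.

Throughout, $m=nN+n_0+d+1$ and $\ell=\ln m$.

An *ERM oracle* takes any finite list of weighted labeled examples and returns a member of $\mathcal H$ of least weighted error. The examples need not come from $Z$.

**Definition 2.3 (Budget).** Consider a randomized learner that accesses $\mathcal H$ through at most $T\ge1$ adaptive oracle calls. It also reads $B\ge0$ bits of advice, which may be any function of $\mathcal H$, $\Pi$ and $Z$. For an integer $b\geq1$, the learner has *budget $b$* if $2^BT\le m^b$. All other computation is free, and the output need not belong to $\mathcal H$.

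A learner is *oracle-efficient* if it reads no advice and has constant budget.

## 3 Main Results

Define the effective number of sources
$$\tau_b(t)=\max\Big\{\frac{t^{2-\beta}}{N^{1-\beta}},\ \min\{t,b\}\Big\}$$
and the rate
$$R_b(d)=\min\bigg\{1,\ \Big(\frac d{n_0}\Big)^{\frac1{2-\beta}},\ \min_{t\in[N]}\Big(\frac{d}{n\,\tau_b(t)}\Big)^{\frac1{(2-\beta)\rho_{(t)}}}\bigg\}.$$
We abbreviate $R_b(d)$ to $R_b$. Since every exponent lies in $[0,1]$, for $1\le d'\le d$ and $1\le b'\le b$ we have
$$R_b(d')\ge\frac{d'}{d}R_b(d),\qquad R_b(d')\ge\frac1m,\qquad R_b\ge\frac{b'}{b}R_{b'}.\tag{1}$$

### 3.1 Background

At $b=N$ we have $\tau_N(t)=t$. Up to logarithms, $R_N$ is the minimax rate of Hanneke and Kpotufe (2022) for a learner that knows the ranking. At the other end, $R_1$ is the best of three familiar guarantees: ERM on the target, ERM on the best source, and ERM on all sources pooled.

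Hanneke and Xu (2026) noted that pooling nearly attains $R_N$ when $N$ is polylogarithmic in $n$. Their impossibility theorem requires $N\ge n^{n\beta/(1-\beta)}$. They asked whether the transition occurs at some $N$ polynomial in $n$.

### 3.2 The Optimal Rate for a Given Budget

**Theorem 3.1 (Optimal adaptive rate).** For all $n,N\ge1$ and $n_0\ge0$, every profile $\boldsymbol\rho$, and every integer $b$ with $5\le b\le d/(10^6\ell^3)$,
$$\frac{c}{\ell^3}\,R_b\ \le\ \inf_{\hat h\text{ of budget }b}\ \ \sup_{\mathrm{VC}(\mathcal H)\le d}\ \ \sup_{\Pi\in\mathcal M(\mathcal H,\boldsymbol\rho)}\mathbb E\big[\mathcal E_{\mathcal D}(\hat h)\big]\ \le\ C\ell\,R_b .$$
The upper bound is attained by one learner, which uses no advice and knows none of $\beta,C_\beta,C_\rho,\boldsymbol\rho$.

For example, let $\beta=0$, $n\ge d$ and $n_0=0$. Suppose $\sqrt N$ sources have exponent 1 and the others have exponent $\infty$. Knowing the good sources gives risk about $(d/(n\sqrt N))^{1/2}$, and so does exhaustive search if $d\ge\sqrt N$. An oracle-efficient learner can guarantee only $(d/n)^{1/2}$, as though there were a single good source.

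**Corollary 3.2 (Efficient adaptation).** Fix $b\ge5$, and let $d\ge10^6b\ell^3$ and $n\ge\max\{d,n_0\}$. The optimal risk at budget $b$ is $R_1$ up to logarithmic factors, and
$$\max_{\boldsymbol\rho}\ R_1/R_N\asymp N^{(1-\beta)/(2-\beta)^2}.$$
Hence oracle-efficient learners can match $R_N$ up to polylogarithmic factors if and only if $N$ is polylogarithmic in $m$.

**Corollary 3.3 (Full adaptation).** Let $d\ge10^6N\ell^3$ and $n\ge\max\{d,n_0\}$. Risk $C\ell R_N$ is attainable on all profiles with $2^N+m^4$ calls and no advice. Conversely, if a learner of budget $b$ has risk at most $\Gamma R_N$ on all classes and profiles, where $\Gamma\ge1$, then
$$b\ge N\big/(C\Gamma\ell^3)^{(2-\beta)^2/(1-\beta)}.$$

## 4 An Optimal Adaptive Algorithm

For a set $I$ of tasks, let $n_I$ be their total sample size. On their pooled sample, let $\hat{\mathcal E}_I(h,h')$ be the empirical error of $h$ minus that of $h'$, and let $\hat P_I(h\ne h')$ be the empirical disagreement. Put $\varepsilon_I=C_1d\ell/n_I$, where $C_1=3(C_0^2+C_0+1)$ and $C_0$ is the universal constant of Lemma D.1.

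**Algorithm 1 (Pool and pick).** The inputs are $Z$, $d$ and $b$.

1. Let $\mathcal I$ consist of $[N]$, all nonempty subsets of $[N]$ of size at most $b$, and $\{0\}$ if $n_0\ge1$. For each $I\in\mathcal I$, compute an ERM $\hat h_I$ on the pooled sample of $I$.
2. For each $I\in\mathcal I$ and each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\varepsilon_I$, form the constraint function
$$g_{I,\lambda}(h)=\hat{\mathcal E}_I(h,\hat h_I)-\lambda\hat P_I(h\ne\hat h_I)-\varepsilon_I/\lambda .$$
If there are no constraints, return $\hat h_{[N]}$.
3. For $r=1,\dots,m^4$, compute
$$h_r\in\arg\min_{h\in\mathcal H}\ \sum_g\exp\Big(\frac1m\sum_{r'<r}g(h_{r'})\Big)\,g(h).$$
4. Return $h_r$ for a uniformly random $r$.

Each $g$ is an affine function of the predictions of $h$ on the sample. Hence each round of Step 3 is one oracle call.

**Theorem 4.1.** For $1\le b\le d$, Algorithm 1 makes at most $|\mathcal I|+m^4\le m^{b+4}$ calls and satisfies $\mathbb E[\mathcal E_{\mathcal D}(\hat h)]\le C\ell R_b$ on every $\mathcal M(\mathcal H,\boldsymbol\rho)$. The same risk is attainable with $m^5$ calls and $b\lceil\log_2N\rceil$ bits of advice.

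## 5 Impossibility of Efficient Adaptation

### 5.1 Formalization

We build a random class in which the data identify $h^*$, yet $h^*$ is the answer to none of the learner's queries. Let $d'=d/(10^6\ell^3)$ and assume $d'\ge b$. Define the *levels*
$$a_t=\min\Big\{1,\Big(\frac{d'}{n\tau_b(t)}\Big)^{\frac1{2-\beta}}\Big\}\quad(t\in[N]),\qquad a_{N+1}=0,\qquad a_0=\frac{R_b(d')}{10}.$$
Then $a_1\ge\dots\ge a_N$. Put $M=m^3$ and $\gamma=11^{-1/(1-\beta)}$.

**Marginals.** Each task $s\in\{0,\dots,N\}$ has its own set $X_s$ of $M$ *ordinary points*, each of mass $\gamma/(2M)$ under $P_s$. Each source $s$ also has *toll points* $(s,t)$ for $t\in[N]$, of mass $\gamma(a_t-a_{t+1})/10$. The remaining mass is on a point $\star$.

**Frames.** A random *frame* is a pair $(\pi,A)$. The permutation $\pi$ of $[N]$ is uniform and assigns the levels $\alpha_s=a_{\pi(s)}$, with $\alpha_0=a_0$. The *active set* $A$ contains each point of $X_s$ independently with probability $\alpha_s^\beta$. A classifier *drawn from the frame* has independent uniform signs on $A$, equals $+1$ at the toll points $(s,t)$ with $t\ge\pi(s)$, and equals $-1$ elsewhere.

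**Class.** Let $L=\lfloor2^{d/3}\rfloor$ and take independent frames $F_0,\dots,F_L$. Draw a family $\mathcal G_f$ of $L$ classifiers independently from each $F_f$. Draw one more classifier $h^*$ from $F_0$, and set
$$\mathcal H=\{h^*\}\cup\mathcal G_0\cup\dots\cup\mathcal G_L .$$
Then $|\mathcal H|\le2^d$, so the VC dimension is at most $d$. From now on, $\pi$, $A$ and $\alpha_s$ refer to $F_0$.

**Labels.** The toll points and $\star$ have label $-1$. For $x\in X_s$,
$$\mathbb E[Y\mid X=x]=\alpha_s^{1-\beta}\,h^*(x)\,\mathbf 1\{x\in A\}.$$

A classifier of level $\alpha$ on a source may vary on a fraction $\alpha^\beta$ of its ordinary points, and pays $\gamma\alpha/10$ in errors at its toll points. This payment enforces the Bernstein condition.

### 5.2 A Computational No-free-lunch Theorem

**Theorem 5.1.** Let $1\le b\le d/(10^6\ell^3)$. For every profile and every learner of budget $b$, there are a class $\mathcal H$ with $|\mathcal H|\le2^d$ and $\Pi\in\mathcal M(\mathcal H,\boldsymbol\rho)$ such that
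$$\mathbb E[\mathcal E_{\mathcal D}(\hat h)]\ge c\,\ell^{-3}R_b .$$
This holds even if the learner knows all parameters and all marginal distributions, and the oracle returns whole truth tables and breaks ties lexicographically.

The proof has three steps. First, the data alone reveal nothing about $F_0$. Second, a query chosen without knowledge of $F_0$ captures no more signal than pooling plus about $b\ell$ individual sources (Lemma D.2). At our levels, some member of $\mathcal G_0$ then fits the query at least as well as $h^*$, purely by chance. Third, $\mathcal G_0$ is one of exponentially many exchangeable families, so its members are not returned either. The learner therefore never learns anything about $F_0$.

### 5.3 Hardness for an Explicit Class

The barrier persists for a simple class that the learner knows completely. On the domain $\{\star\}\cup([q]\times\{\pm1\}^K)$, let $\mathcal H_{q,K}$ consist of the classifiers
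$$h_{\mathbf c}(j,x)=x_{c_j},\qquad h_{\mathbf c}(\star)=-1,\qquad \mathbf c\in[K]^q .$$
Each uses one decision stump per group $j$. Weighted ERM takes linear time, and the VC dimension is at most $d=\lceil q\log_2K\rceil$.

We use two conjectures. Each asserts that no randomized polynomial-time test solves the following problem with error tending to zero, for any fixed $\xi>0$.

- **PC** (see Jerrum, 1992; Berthet and Rigollet, 2013). Distinguish a uniformly random graph on $N$ vertices from one with a planted clique of size $O(N^{1/2-\xi})$.
- **Partite bipartite PC** ($k$-BPC in Brennan and Bresler, 2020, Conjecture 2.3). Distinguish a uniformly random $N\times qK$ sign matrix from one with a planted all-ones submatrix. The submatrix has $k=O(N^{1/2-\xi})$ random rows and one random column in each of $q$ groups of $K$ columns. Here $N$ and $qK$ are polynomially related and $q\le(qK)^{1/2-\xi}$.

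**Theorem 5.2.** Fix $\theta,\delta>0$, and let $q=\lceil N^\theta\rceil$ and $K=Nq$. Let $n$ and $n_0$ be polynomially bounded, efficiently computable functions of $N$ with $n\ge qN^{\beta/(2-2\beta)}$. Take any sequence of profiles; if $\beta>0$, assume $\rho_{(1)}=\rho_{(\lceil\sqrt N\rceil)}$. Under partite bipartite PC, every polynomial-time learner with output in $\mathcal H_{q,K}$ satisfies
$$\sup_{\Pi\in\mathcal M(\mathcal H_{q,K},\boldsymbol\rho)}\mathbb E[\mathcal E_{\mathcal D}(\hat h)]\ge N^{-\delta}R_1$$
for infinitely many $N$. If $\beta=0$ and $\theta<1/2$, PC suffices.

Algorithm 1 with $b=1$ runs in polynomial time on this class, so the bound is tight up to $N^\delta$ and logarithms. When $\theta\ge1$, the same algorithm with $b=N$ attains $C\ell R_N$ in exponential time. For $\beta=0$, the instances obtained from the partite conjecture are especially simple. All tasks have the same uniform marginal, and they differ only in the rate at which the labels of $h^*$ are flipped.

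## 6 Discussion and Future Research

In the worst case, reweighting sources by repeated training improves on pooling only by trying small sets of sources one after another. Three questions are not settled here.

**Small classes.** Theorem 3.1 covers budgets up to $d/\mathrm{polylog}(m)$. When $d\ge10^6N\ell^3$, this is the whole range from efficient learning to exhaustive search. We do not determine the rate for unlimited computation when $d\ll N$, which includes the two-classifier example of Hanneke and Xu.

**Explicit classes at positive $\beta$.** Theorem 5.2 is conditional, and for $\beta>0$ it covers only the profiles on which pooling is the better option. It is open whether some explicit class with polynomial-time ERM forces $R_1$ on every profile.

**Bayes-optimal classifiers.** In Section 5.1, $h^*$ is Bayes-optimal for the target but only best in class for the sources. For $\beta>0$, requiring Bayes optimality on every source might allow faster oracle-efficient rates.

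## A Missing proofs from Section 3

**Proof of Theorem 3.1.** The lower bound is Theorem 5.1. For the upper bound, run Algorithm 1 with parameter $b-4$. By (1), $R_{b-4}\le5R_b$. ∎

Let $\boldsymbol\rho^t$ be the profile with $t$ exponents equal to 1 and the rest infinite. If $n\ge\max\{d,n_0\}$, then $R_b=(d/(n\tau_b(t)))^{1/(2-\beta)}$ on this profile.

**Proof of Corollary 3.2.** By (1), $R_1/b\le R_b\le R_1$. For every $t$,
$$t/\tau_1(t)=\min\{t,(N/t)^{1-\beta}\}\le N^{(1-\beta)/(2-\beta)},$$
which gives the upper bound on $R_1/R_N$. For the lower bound, use $\boldsymbol\rho^t$ with $t=\lfloor N^{(1-\beta)/(2-\beta)}\rfloor$, for which $\tau_1(t)=1$. ∎

**Proof of Corollary 3.3.** The first claim is Theorem 4.1 with $b=N$. For the second, we may assume $b\le N$. Theorem 5.1 on $\boldsymbol\rho^t$ gives $\tau_b(t)\ge t/\Lambda$ for every $t$, where $\Lambda=(\Gamma\ell^3/c)^{2-\beta}\ge1$.

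Take $t=\lfloor N(2\Lambda)^{-1/(1-\beta)}\rfloor$. If $t=0$, the claim follows from $b\ge1$. Otherwise $t^{2-\beta}/N^{1-\beta}\le t/(2\Lambda)$, so $b\ge t/\Lambda\ge N(2\Lambda)^{-(2-\beta)/(1-\beta)}$. ∎

## B Missing proofs from Section 4

**Proof of Theorem 4.1.** We have $|\mathcal I|\le N^b+2\le m^b$, which gives the number of calls.

Let $P_I$ be the average of the distributions in $I$, and $\mathcal E_I$ its excess risk. Since $h^*$ is shared, $\mathcal E_I$ is the average of their excess risks. By concavity, $P_I(h\ne h^*)\le C_\beta\mathcal E_I(h)^\beta$.

Apply Lemma D.1 with $\delta=m^{-b-1}$ to each $I\in\mathcal I$, and use the AM–GM inequality. With probability at least $1-1/m$, for all $I$, all $h,h'\in\mathcal H$ and all $\lambda\in(0,1]$,
$$\mathcal E_I(h)-\mathcal E_I(h')\le\hat{\mathcal E}_I(h,h')+\lambda\hat P_I(h\ne h')+\varepsilon_I/\lambda,\tag{2}$$
$$\hat P_I(h\ne h')\le2P_I(h\ne h')+\varepsilon_I.\tag{3}$$
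The complementary event adds at most $1/m\le R_b$ to the risk, so we assume (2) and (3). Write $\mathbb E_r$ for the average over rounds.

*The constraints hold on average.* Inequality (2) for the pair $(\hat h_I,h^*)$ gives $g(h^*)\le0$ for every constraint $g$. Hence the minimum in Step 3 is at most zero.

Let $\Psi_r=\sum_g\exp(m^{-1}\sum_{r'<r}g(h_{r'}))$. Since $|g|\le2$ and $e^x\le1+x+x^2$ for $|x|\le1$, we get $\Psi_{r+1}\le e^{4/m^2}\Psi_r$. Also $\Psi_1\le m^{b+1}\le e^{m^2}$. After $m^4$ rounds the potential is at most $e^{5m^2}$, so every constraint satisfies
$$\mathbb E_r\,g_{I,\lambda}(h_r)\le5/m\le5\varepsilon_I.\tag{4}$$

*Risk on each set $I$.* Put $x=\mathbb E_r\mathcal E_I(h_r)$, $y=\mathcal E_I(\hat h_I)$ and $u=\varepsilon_I^{1/(2-\beta)}$. We claim that $x\le Cu$. This is trivial if $u>1$. Otherwise, choose an available $\lambda\in[u^{1-\beta},2u^{1-\beta}]$.

By (2) and (3) for the pair $(\hat h_I,h^*)$,
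$$y\le2\lambda C_\beta y^\beta+2\varepsilon_I/\lambda .$$
By (2) for the pairs $(h_r,\hat h_I)$, followed by (4), (3), the triangle inequality and concavity,
$$x-y\le2\lambda\,\mathbb E_r\hat P_I(h_r\ne\hat h_I)+7\varepsilon_I/\lambda\le4\lambda C_\beta(x^\beta+y^\beta)+9\varepsilon_I/\lambda .$$
Thus $z=\max\{x,y\}$ satisfies $z\le20C_\beta u^{1-\beta}z^\beta+11u$. As $\beta<1$, the claim follows.

*Risk on the target.* Fix $t$ with $\rho_{(t)}<\infty$, and let $v=(\mathbb E_r\mathcal E_{\mathcal D}(h_r)/C_\rho)^{\rho_{(t)}}$. Each of the $t$ best sources has transfer exponent $\rho_{(t)}\ge1$. Jensen's inequality therefore gives $v\le\mathbb E_r\mathcal E_{P_s}(h_r)$ for each of them.

Apply the claim to the set of the $\min\{t,b\}$ best sources and to $[N]$. This yields
$$v\le C\min\Big\{\Big(\frac{d\ell}{n\min\{t,b\}}\Big)^{\frac1{2-\beta}},\ \frac Nt\Big(\frac{d\ell}{nN}\Big)^{\frac1{2-\beta}}\Big\}=C\Big(\frac{d\ell}{n\tau_b(t)}\Big)^{\frac1{2-\beta}}.$$
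Take $\rho_{(t)}$-th roots and minimize over $t$. The set $\{0\}$ supplies the target term of $R_b$.

Finally, the advice can list the $\min\{b,N\}$ best sources in order. The proof used only the prefixes of this list, $[N]$ and $\{0\}$, so $\mathcal I$ can then be restricted to those sets. ∎

## C Missing proofs from Section 5

### C.1 Proof of Theorem 5.1

Note that $m>d\ge10^6$, that there are at most $m^4$ ordinary points, and that $a_0,\dots,a_N\ge1/(10m)$. The definition of $\tau_b$ gives $a_t\le(N/t)a_N$. Writing $\bar a$ for the mean of $a_1,\dots,a_N$, we have
$$\bar a\le2\ell a_N,\qquad nNa_N^{2-\beta}\le d',\qquad na_t^{2-\beta}\le\frac{d'}{\min\{t,b\}},\qquad n_0a_0^{2-\beta}\le d'.\tag{5}$$

**Lemma C.1.** With probability at least $0.99$, the construction belongs to $\mathcal M(\mathcal H,\boldsymbol\rho)$.

*Proof.* Condition on all the permutations. Let $h\in\mathcal G_f$, where $F_f$ has levels $\alpha'_s$ and active set $A'$. The number $D_s$ of points of $A\cap X_s$ at which $h\ne h^*$ has law $\mathrm{Bin}(M,\alpha_s^\beta/2)$. By Chernoff's bound, each of the inequalities
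$$D_s\ge0.4M\alpha_s^\beta,\qquad |A'\cap X_s|\le2M(\alpha'_s)^\beta$$
fails with probability at most $e^{-m^2/1000}$. There are at most $2m2^m$ of them, so all hold with probability at least $0.99$. In that case, for every $s\ge0$,
$$\mathcal E_{P_s}(h)=\gamma\Big(\frac{\alpha_s^{1-\beta}D_s}{2M}+\frac{\alpha'_s-\alpha_s}{10}\Big)\ge\frac{\gamma(\alpha_s+\alpha'_s)}{10}.$$
So $h^*$ is optimal for every task.

Let $v=\max\{\alpha_s,\alpha'_s\}$. The two classifiers disagree only on $A\cup A'$ and at toll points. Hence
$$P_s(h\ne h^*)\le2.2\gamma v^\beta\le22\gamma^{1-\beta}\mathcal E_{P_s}(h)^\beta=2\,\mathcal E_{P_s}(h)^\beta .$$

For a source $s$ and $t=\pi(s)$, we have $R_b(d')\le a_t^{1/\rho_{(t)}}$. Therefore
$$\mathcal E_{\mathcal D}(h)\le\gamma a_0\le\frac\gamma{10}\,a_t^{1/\rho_{(t)}}\le\mathcal E_{P_s}(h)^{1/\rho_{(t)}}.\qquad∎$$

Call $Z$ *simple* if no ordinary point occurs in it twice. This fails with probability at most $m^2/M=1/m$. For simple $Z$, let $y_x$ be the observed label of $x$, with $y_x=0$ if $x$ is not sampled. Put $\mathcal H^-=\mathcal G_1\cup\dots\cup\mathcal G_L$.

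**Lemma C.2.** Given a simple $Z$, the frames and the families $\mathcal G_0,\dots,\mathcal G_L$ have their original joint law. Given also these objects, the signs $h^*(x)$ for $x\in A$ are independent, with mean $\alpha_s^{1-\beta}y_x$ when $x\in X_s$.

*Proof.* The marginals are fixed, so the unlabeled sample is independent of the construction. Condition on it, on the frames and on the families. The pairs $(h^*(x),y_x)$ are then independent across ordinary points.

Each sampled ordinary point has a uniform label, whether or not it is active. So the law of the labels does not depend on the frames or families. At a sampled active point, $h^*(x)$ and $y_x$ are uniform signs with correlation $\alpha_s^{1-\beta}$, which gives the stated mean. At an unsampled active point, $h^*(x)$ remains uniform. ∎

A query amounts to a vector $w\in\mathbb R^{\mathcal X}$, and the oracle maximizes $\langle w,h\rangle$. Lexicographic tie-breaking is equivalent to a small perturbation of $w$ that does not depend on the class. We may therefore assume that $\langle w,\cdot\rangle$ is injective on $\{\pm1\}^{\mathcal X}$.

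**Lemma C.3.** Condition on a simple $Z$ and on $\mathcal H^-$, and fix $w$. With probability at least $1-m^{-b-1}$, some $g\in\mathcal G_0$ has $\langle w,g\rangle\ge\langle w,h^*\rangle$.

*Proof.* Let $J=\lceil(b+6)\ell\rceil$, so that $J\le8b\ell\le8d'\ell$. Sort the ordinary points by decreasing $|w_x|$, and let $\sigma_x\in\{\pm1\}$ be the sign of $w_x$. Fix a prefix $U$ of this order, and let $u_s$ count the sampled points in $U\cap X_s$. Define
$$S=\sum_{x\in U\cap A}\sigma_xh^*(x),\qquad r=|U\cap A|,\qquad \Delta=\sum_{s\ge0}\alpha_su_s,\qquad V=\sum_{s\ge0}\alpha_s^\beta|U\cap X_s| .$$

*Step 1: the signal $\Delta$ is small.* The $u_s$ are fixed and $\pi$ is uniform. By Lemma D.2, with probability at least $1-e^{-J}$ there is a set $I$ of at most $J$ sources such that
$$\Delta\le a_0u_0+e\bar a\sum_{s\ge1}u_s+\sum_{s\in I}\alpha_su_s .$$
We have $u_0\le n_0$ and $\sum_s\alpha_s^\beta u_s\le V$. For $s\ge1$, we have $u_s\le n$ and $\alpha_s\ge a_N$. Cauchy–Schwarz and (5) now give
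$$a_0u_0\le\sqrt{n_0a_0^{2-\beta}V}\le\sqrt{d'V},\qquad a_N\sum_{s\ge1}u_s\le\sqrt{nNa_N^{2-\beta}V}\le\sqrt{d'V},$$
$$\sum_{s\in I}\alpha_su_s\le\Big(nV\sum_{s\in I}\alpha_s^{2-\beta}\Big)^{1/2}\le\sqrt{(2\ell+J/b)\,d'V}\le\sqrt{10\ell d'V}.$$
Hence $\Delta\le(1+2e\ell+\sqrt{10\ell})\sqrt{d'V}\le10\ell\sqrt{d'V}$.

*Step 2: the partial sums of $h^*$ are small.* Condition on $\pi$. By Lemma C.2, $S$ is a sum of independent variables in $\{0,\pm1\}$, one for each point of $U$. Their means sum to at most $\Delta$, and their second moments sum to $V=\mathbb E[r\mid\pi]$. By the Bernstein and Chernoff inequalities, with probability at least $1-2e^{-J}$,
$$S\le\Delta+\sqrt{2JV}+J,\qquad r\ge V-\sqrt{2JV}\ge V/2-J.$$
If $r\ge J$, then $V\le4r$, and so $S\le31\ell\sqrt{d'r}$. If $r<J$, the same bound follows from $S\le r\le\sqrt{Jr}$.

Put $\kappa=1000\ell^2d'$. A union bound shows that, with probability at least $1-3m^{-b-2}$, every prefix satisfies
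$$S\le\min\{r,\sqrt{\kappa r}\}.\tag{6}$$

*Step 3: a member of $\mathcal G_0$ does at least as well.* Condition on $F_0$ and $h^*$, and assume (6). List the active points in sorted order as $x_1,x_2,\dots$. For each $g\in\mathcal G_0$, the signs $\sigma_{x_i}g(x_i)$ are independent and uniform. By Lemma D.3, with probability at least $\frac14e^{-20\kappa\ell}=\frac14e^{-d/50}$,
$$\sum_{i\le r}\sigma_{x_i}g(x_i)\ge\sum_{i\le r}\sigma_{x_i}h^*(x_i)\quad\text{for all }r.$$
The numbers $|w_{x_i}|$ are nonincreasing, and $g=h^*$ outside $A$. Summation by parts then gives $\langle w,g\rangle\ge\langle w,h^*\rangle$.

The $L$ members of $\mathcal G_0$ are independent, so all of them fail with probability at most $\exp(-Le^{-d/50}/4)\le e^{-d}\le m^{-b-2}$. The total failure probability is at most $4m^{-b-2}\le m^{-b-1}$. ∎

**Proof of Theorem 5.1.** Condition on a simple $Z$ and on the learner's coins. For any class, consider running the learner on $Z$ with every advice string, allowing each run at most $T$ calls. These runs make at most $m^b$ queries and produce at most $m^b$ outputs in total. We compare the runs on the three classes
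$$\mathcal H^-\ \subseteq\ \mathcal H^\circ=\mathcal H^-\cup\mathcal G_0\ \subseteq\ \mathcal H .$$

The answers on $\mathcal H^\circ$ are a symmetric function of the families, which are i.i.d. by Lemma C.2. At most $m^b$ families contain an answer that belongs to no other family. By symmetry, $\mathcal G_0$ is one of them with probability at most $m^b/(L+1)\le0.01$. Otherwise every answer lies in $\mathcal H^-$, and by induction the runs on $\mathcal H^\circ$ and $\mathcal H^-$ coincide.

The queries made on $\mathcal H^-$ are determined by $Z$, $\mathcal H^-$ and the coins. By Lemma C.3, with probability at least $1-1/m$, none of them ranks $h^*$ strictly above all of $\mathcal G_0$. When both events hold, a second induction shows that the runs on $\mathcal H$ also coincide with those on $\mathcal H^-$.

Now let $\hat h$ be an output obtained on $\mathcal H^-$. At least $M/2$ points of $X_0$ are unsampled. By Lemma C.2, each of them independently has probability $a_0^\beta/2$ of being active with $h^*\ne\hat h$. So there are at least $Ma_0^\beta/8$ such points, except with probability $e^{-m^2/320}$. Since $m^b\le e^m$, this holds for all outputs with probability at least $0.99$. As $h^*$ is Bayes-optimal for $\mathcal D$, every output then has $\mathcal E_{\mathcal D}(\hat h)\ge\gamma a_0/16$.

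Add the failure probabilities, including those for simplicity of $Z$ and for Lemma C.1. With probability at least $1/2$, the instance belongs to the model and every advice string leads to excess risk at least $\gamma a_0/16$. Hence some fixed instance in the model has this property with probability at least $1/2$ over $Z$ and the coins. Excess risk on this target is never negative, so by (1) its expectation is at least $\gamma a_0/32\ge c\ell^{-3}R_b$. ∎

### C.2 Proof of Theorem 5.2

As is customary, we allow real arithmetic and sampling from explicit densities; Ma and Wu (2015) discuss discretization. Decreasing $\delta$ strengthens the claim, so assume $\delta<1$. Suppose a polynomial-time learner has risk below $N^{-\delta}R_1$ for all large $N$. Put
$$\zeta=N^{-\delta/2},\qquad k=\lceil\zeta^{(1-\beta)/2}\sqrt N\rceil,\qquad a=\zeta\Big(\frac q{nN}\Big)^{\frac1{2-\beta}},\qquad \mu=\frac1{\ln N}.$$
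Let $\epsilon$ be the power of two in $(\zeta R_1(q)/8,\ \zeta R_1(q)/4]$. By (1), the learner's risk is $o(\epsilon)$.

**The input.** We are given a sign matrix with rows indexed by $[N]$ and columns by $[q]\times[K]$. Under the null hypothesis it is uniform. Under the alternative it is uniform except for an all-ones block $S\times\mathcal C$. Here $k\le|S|\le4k$, and $\mathcal C$ meets every group $\{j\}\times[K]$, exactly once if $\beta>0$. Partite bipartite PC has this form.

For $\beta=0$ and $\theta<1/2$, we obtain it from PC as follows. Decrease $\delta$ so that $k/q\ge N^{\Omega(1)}$, and take a graph on $2N$ vertices with clique size $4k$. Use the first $N$ vertices as rows. Divide the others evenly among the $q$ groups, and pad each group with fresh uniform columns. With probability $1-o(1)$, at least $k$ clique vertices are rows and every group contains a clique vertex.

We analyze the alternative conditionally on $S$ and $\mathcal C$.

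**From signs to Gaussians.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$\psi(z)=\big(e^{\mu(z-\mu/2)}-1\big)\,\mathbf 1\{|z-\mu/2|\le1/(2\mu)\}.$$
Then $|\psi|<1$, and $\int\psi\varphi=0$ by symmetry about $\mu/2$. Replace each entry $\omega\in\{\pm1\}$ by a draw from the density $\varphi\,(1+\omega\psi)$.

A uniform sign becomes exactly $\mathcal N(0,1)$. An entry $+1$ becomes $\mathcal N(\mu,1)$ up to total variation $e^{-\Omega(\ln^2N)}$. So, up to total variation $o(1)$, the columns are independent Gaussian vectors with identity covariance. Their mean is $\mu\mathbf 1_S$ for columns in $\mathcal C$, and zero otherwise.

**Spreading the signal.** Let $W$ be the matrix of Lemma D.4, and put
$$\nu=\lceil2na^\beta/q+\ln^2N\rceil,\qquad \nu_0=\lceil2n_0\epsilon^\beta/q+\ln^2N\rceil .$$
Form a matrix $G$ with $N$ columns. For each source $s$, it has $\nu$ copies of row $s$ of $\frac{4Na^{1-\beta}}{\mu k}W$. For the target, it has $\nu_0$ copies of $\frac{2\epsilon^{1-\beta}}{\mu k}(1,\dots,1)$.

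The assumption on $n$ gives $Na^{2-2\beta}\le\zeta^{2-2\beta}$. Also $\epsilon\le\zeta$, and both $nNa^{2-\beta}$ and $n_0\epsilon^{2-\beta}$ are at most $\zeta^{2-\beta}q$. The operator norm therefore satisfies
$$\|G\|^2\le O(\ln^4N)\,\frac N{k^2}\big(N\nu a^{2-2\beta}+\nu_0\epsilon^{2-2\beta}\big)=O(\zeta^{1-\beta}\ln^6N)=o(1).$$

Multiply each column by $G$, add independent $\mathcal N(0,I-GG^\top)$ noise, and take signs. All resulting signs are independent. For each task $s$ and group $j$, they form $\nu$ i.i.d. vectors $z\in\{\pm1\}^K$, or $\nu_0$ for the target. Their means are $\mathbb Ez_c=\eta_s\mathbf 1\{(j,c)\in\mathcal C\}$, where $\eta_s=2\Phi(v_s)-1$ and
$$v_s=\frac{4Na^{1-\beta}}{k}(W\mathbf 1_S)_s\quad(s\ge1),\qquad v_0=\frac{2\epsilon^{1-\beta}|S|}{k}.$$

For $v\ge0$ we have $\min\{v,1\}/2\le2\Phi(v)-1\le v$. Let $\eta_{(t)}$ be the $t$-th largest of $\eta_1,\dots,\eta_N$. Since $k\le\sqrt N$ and $a^{1-\beta}\sqrt N=o(1)$, Lemma D.4 gives, for large $N$,
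$$\eta_{(t)}\ge a^{1-\beta}\min\{\sqrt N,N/t\},\qquad \epsilon^{1-\beta}\le\eta_0\le8\epsilon^{1-\beta}.\tag{7}$$

**The tasks.** Put $p_s=a^\beta$ for the sources and $p_0=\epsilon^\beta$. With probability $1-p_s$, an example of task $s$ is $(\star,-1)$. Otherwise, draw a uniform group $j$ and a uniform label $Y$, take an unused vector $z$ for $(s,j)$, and output $((j,Yz),Y)$. By Chernoff's bound, the supply of vectors runs out with probability $o(1)$. Up to total variation $o(1)$, we thus obtain independent i.i.d. samples from distributions $P_0,\dots,P_N$.

We check that these belong to the model. Let $f$ be the fraction of groups $j$ with $(j,c_j)\notin\mathcal C$. Then
$$\mathcal E_{P_s}(h_{\mathbf c})=p_s\eta_sf/2,$$
so all tasks share an optimal classifier.

The Bernstein condition is automatic if $\beta=0$. If $\beta>0$, then $P_s(h_{\mathbf c}\ne h^*)=p_sf/2$. The condition follows because (7) gives $p_s\le(p_s\eta_s)^\beta$.

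For the transfer exponents, (7) gives
$$a^\beta\eta_{(t)}\ge\zeta\Big(\frac{qN^{1-\beta}}{n\max\{t,\sqrt N\}^{2-\beta}}\Big)^{\frac1{2-\beta}}.$$
The $(1/\rho_{(t)})$-th power of the right side is at least $\zeta R_1(q)$. When $\beta=0$ or $t\ge\sqrt N$, this follows from term $t$ of $R_1(q)$. Otherwise it follows from term $\lceil\sqrt N\rceil$, which has the same exponent by assumption. Hence
$$\mathcal E_{\mathcal D}(h_{\mathbf c})\le4\epsilon f\le\zeta R_1(q)f\le2\big(a^\beta\eta_{(t)}f/2\big)^{1/\rho_{(t)}},$$
as required.

**The test.** Run the learner and let $h_{\mathbf c}$ be its output. Declare "planted" if at least $k$ rows of the original matrix have sum at least $0.8q$ over the columns $(j,c_j)$.

Under the alternative, $\mathcal E_{\mathcal D}(h_{\mathbf c})\ge\epsilon f/2$. Markov's inequality gives $f\le0.1$ with probability $1-o(1)$, and then every row of $S$ passes. Under the null, Hoeffding's inequality bounds the probability that *any* $\mathbf c$ passes by $N^kK^qe^{-0.32kq}=o(1)$.

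The test need not know $\epsilon$. It tries every power of two in $[\zeta/(8m),1]$ for which $\|G\|\le1$, and the bound under the null covers all these trials. It runs in polynomial time and has error $o(1)$, contradicting the conjecture. ∎

## D Technical lemmas

**Lemma D.1 (Hanneke and Kpotufe, 2022, Lemma 1).** Let $\mathcal H$ have VC dimension $d_{\mathcal H}$. Consider $n$ independent, not necessarily identically distributed examples. With $\log x=\max\{\ln x,1\}$, put $\varepsilon=(d_{\mathcal H}\log(n/d_{\mathcal H})+\log(1/\delta))/n$. There is a universal constant $C_0$ such that, with probability at least $1-\delta$, all $h,h'\in\mathcal H$ satisfy
$$\mathbb E\hat{\mathcal E}(h,h')\le\hat{\mathcal E}(h,h')+C_0\sqrt{\hat P(h\ne h')\,\varepsilon}+C_0\varepsilon,\qquad \hat P(h\ne h')\le2\,\mathbb E\hat P(h\ne h')+C_0\varepsilon .$$

The next proof uses elementary symmetric polynomials in the manner of Schmidt et al. (1995).

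**Lemma D.2 (Pooling plus a few sources).** Let $a,u\in[0,\infty)^N$, let $\bar a$ be the mean of $a$, and let $\pi$ be a uniform permutation. For every integer $J\ge1$, with probability at least $1-e^{-J}$,
$$\sum_sa_{\pi(s)}u_s\le e\,\bar a\sum_su_s+\max_{|I|\le J}\sum_{s\in I}a_{\pi(s)}u_s .$$

*Proof.* We may assume $J<N$. Let $x_s=a_{\pi(s)}u_s$, and let $\Sigma$ be their sum with the $J$ largest terms removed. Summing over one index at a time shows that
$$\Sigma^J\le\sum_{s_1,\dots,s_J\text{ distinct}}x_{s_1}\cdots x_{s_J}.$$
For distinct indices, Maclaurin's inequality gives $\mathbb E\prod_ia_{\pi(s_i)}\le\bar a^J$. So $\mathbb E\Sigma^J\le(\bar a\sum_su_s)^J$, and Markov's inequality finishes the proof. ∎

**Lemma D.3 (A walk above a square-root boundary).** Let $S_r$ be a simple random walk, let $R\ge1$, and let $\kappa\ge2\ln(2R)$. Then
$$\mathbb P\big(S_r\ge\min\{r,\sqrt{\kappa r}\}\text{ for all }r\le R\big)\ge\tfrac14e^{-4\kappa(1+\ln R)}.$$

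*Proof.* Call the event $E$. Under a new law $Q$, let the $R$ steps be independent signs with means $\theta_i=\min\{1,2\sqrt{\kappa/i}\}$. For $r\le4\kappa$, we have $S_r=r$ under $Q$. For $r>4\kappa$, the mean of $S_r$ is at least $2\sqrt{\kappa r}$, so Hoeffding's inequality gives $Q(S_r<\sqrt{\kappa r})\le e^{-\kappa/2}$. Hence $Q(E)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P(E)\,\mathbb E\Big[\Big(\frac{dQ}{d\mathbb P}\Big)^2\Big]=\mathbb P(E)\prod_{i\le R}(1+\theta_i^2)\le\mathbb P(E)\,e^{4\kappa(1+\ln R)}.\qquad∎$$

The last lemma is a discrete relative of the reverse maximal inequality of Stein (1969).

**Lemma D.4 (Spreading a set over all scales).** For $s,i\in[N]$, let $W_{si}=1/(1+((s-i)\bmod N))$. Then $\|W\|\le1+\ln N$. If $|S|\ge k\geq 1$, the $t$-th largest entry of $W\mathbf 1_S$ is at least $\frac12\min\{1,k/t\}$.

*Proof.* Every row and column sums to at most $1+\ln N$, which bounds the norm.

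Let $r=\lceil t/k\rceil$. It suffices to find $t$ entries that are at least $1/r$. If $r|S|\ge N$, every entry is at least $|S|/N\ge1/r$.

Otherwise, arrange $[N]$ in a cycle and start $r$ tokens at each element of $S$. One at a time, each token occupies the first free position at or after its start. This fills $r|S|\ge t$ positions, but not all of them. For a filled position $s$, take the longest filled arc ending at $s$, and let $\lambda$ be its length. The position just before the arc is free, so all $\lambda$ tokens in the arc started inside it. The arc therefore contains at least $\lambda/r$ elements of $S$. Each contributes at least $1/\lambda$ to $(W\mathbf 1_S)_s$. ∎
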